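# The exact size of depth-$d$ threshold networks with unrestricted connections for $n$-bit addition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest feed-forward network of threshold neurons that adds two $n$-bit numbers in depth $d\ge 2$, when the weights are arbitrary and a neuron may read the inputs and any earlier layer. It has exactly $n+\lceil n/(d-1)\rceil$ neurons. The case $d=2$ proves for all $n$ a conjecture of Gupta and Poonacha, who had verified it for two bits. When the inputs are fed to the first layer only, we show that this layer needs at least $(2\ln 2)n>1.386n$ neurons, whatever the depth. Their conjectured value $2n$ for two-layer networks of this kind remains open. Finally, for fixed $\epsilon>0$, fixed $d\ge4$ and large $n$, we give a depth-$d$ adder with integer weights at most $n^\epsilon$ and $n+\lceil n/(d-3)\rceil+O(n/\log n)$ neurons.

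## 1 Introduction

Threshold neurons can add two $n$-bit numbers with a delay that does not grow with $n$. It is natural to ask how many neurons a given delay costs. Gupta and Poonacha [1] gave three two-layer adders, called A1, A2 and A3. Besides the $n$ neurons for the sum bits, A2 uses $2n$ neurons and feeds the inputs to the first layer only. A3 uses $n$ neurons and feeds the inputs to both layers. They showed by computer that both counts are optimal for $n=2$, and conjectured this for all $n$. They also asked whether the exponential weights of these adders can be avoided with few extra neurons.

Other work has mainly concerned upper bounds. Polynomial weights suffice for addition in depth two and polynomial size [2, 3]. In depth three, Vassiliadis, Cotofana and Bertels [4] use $O(n^2/\log n)$ neurons with polynomial weights, or $O(n)$ neurons with weights $2^{O(\sqrt n)}$. For general $n$, the best lower bounds we know of come from counting. An adder needs $n+1$ neurons for its outputs. If only its first layer reads the inputs, that layer needs $n+1$ neurons to distinguish the possible sums.

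We prove the following.

* With unrestricted connections and weights, the minimum size in depth $d\geq 2$ is exactly $n+\lceil n/(d-1)\rceil$ (Theorems 1 and 3). In particular A3 is optimal for every $n$.
* With inputs fed to the first layer only, that layer needs at least $(2\ln2)n$ neurons (Theorem 4). This falls short of the conjectured $2n$, which we obtain only under a restriction on the wiring (Proposition 1).
* At each fixed depth, the weights can be reduced to $n^\epsilon$ at the price of two more layers and $O(n/\log n)$ more neurons (Theorem 2). Depth four then takes $2n+o(n)$ neurons, and depth five takes $3n/2+o(n)$.

In §2 we derive an architecture for each depth, and in §3 we adapt it to small weights. The lower bounds are proved in §4, independently of the constructions. Open problems are collected in §5.

## 2 Development of a variable-depth Architecture

### 2.1 networks and notation

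Write $A=\sum_{i<n}a_i2^i$, $B=\sum_{i<n}b_i2^i$ and $A+B=\sum_{i\le n}s_i2^i$. Let $[P]$ be $1$ if the statement $P$ holds and $0$ otherwise. The carry out of position $j$ is

$$c_j=\Big[\sum_{i=0}^{j}2^i(a_i+b_i)\ge 2^{j+1}\Big],\qquad c_{-1}=0. \tag{1}$$

Thus $s_n=c_{n-1}$.

A threshold neuron with arguments $y_i$ outputs $[\sum_i w_iy_i\ge\theta]$, where the weights and the threshold are real. A network is an acyclic arrangement of neurons whose arguments are input bits or outputs of other neurons. The *layer* of a neuron is the largest number of neurons on a path ending at it. The *depth* is the largest layer, and the *size* is the number of neurons.

An *adder* is a network in which each of $s_0,\dots,s_n$ is the output of a neuron. Those for $s_0,\dots,s_{n-1}$ are the *sum neurons*. All others, including the one for $s_n$, are *auxiliary*. In these terms A3 has $n$ auxiliary neurons and A2 has $2n$.

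### 2.2 architecture 4 (A4)

A3 spends a neuron on every carry. If more layers are available, most carries can be skipped. Consider a group of positions $u,\dots,v-1$. Adding within this group gives

$$c_{u-1}+\sum_{i=u}^{v-1}2^{i-u}(a_i+b_i)=2^{v-u}c_{v-1}+\sum_{i=u}^{v-1}2^{i-u}s_i. \tag{2}$$

The bits of the right side can be read off from the top, each time subtracting those already found. This device goes back to Kautz [5]. For $u\le j<v$ it gives

$$s_j=\Big[c_{u-1}+\sum_{i=u}^{v-1}2^{i-u}(a_i+b_i)-2^{v-u}c_{v-1}-\sum_{i=j+1}^{v-1}2^{i-u}s_i\ \ge\ 2^{j-u}\Big]. \tag{3}$$

Indeed, by (2) the left side of the inequality equals $\sum_{i=u}^{j}2^{i-u}s_i$.

**Theorem 1** *For $n\ge1$ and $d\ge2$ there is an adder of depth at most $d$ and size $n+\lceil n/(d-1)\rceil$.*

**Proof**

Divide the positions into $\lceil n/(d-1)\rceil$ groups of at most $d-1$ consecutive positions. Compute the carry out of each group in the first layer by (1). The last of these carries is $s_n$. Compute the other sum bits by (3). In the group $u,\dots,v-1$, the neuron for $s_j$ lies in layer at most $1+(v-j)\le d$. ∎

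We call this network A4. For $d=2$ it is A3.

## 3 Extension of the Architecture to small weights

For fixed $d$, the only large weights in A4 are those in (1). We replace these neurons by a three-layer network that is shared among all the carries.

The construction combines blocks of positions, as in [4], with a decomposition of prefixes into intervals, as in Chandra, Fortune and Lipton [6]. These ideas already lead to linear size in some constant depth. Our concern is the depth and the leading constant.

Put $z_i=a_i+b_i-1\in\{-1,0,1\}$. For an interval $I$ of positions, let $\chi(I)$ be the value of the most significant nonzero $z_i$ with $i\in I$, and let $\chi(I)=0$ if there is none. Suppose that $I$ is divided into intervals $I_0,\dots,I_{k-1}$, listed from the least significant upwards. Since $2^r$ exceeds the sum of all smaller powers of two,

$$\chi(I)=\operatorname{sgn}\sum_{r=0}^{k-1}2^r\chi(I_r). \tag{4}$$

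By (1) we have $c_j=[\sum_{i\le j}2^iz_i\ge1]$. Hence

$$c_j=\big[\chi(\{0,\dots,j\})=1\big]. \tag{5}$$

**Theorem 2** *Fix $\epsilon>0$ and $d\ge4$. For all sufficiently large $n$ there is an adder of depth at most $d$ and size*

$$n+\lceil n/(d-3)\rceil+O_\epsilon(n/\log n)$$

*whose weights and thresholds are integers of absolute value at most $n^\epsilon$.*

**Proof**

Let

$$\ell=\lfloor(\epsilon/8)\log_2n\rfloor,\qquad R=2^{\lceil8/\epsilon\rceil},\qquad L=\lfloor\log_Rn\rfloor+1,\qquad N=\lfloor n/\ell^2\rfloor .$$

Starting from position $0$, cut the positions into *blocks* of length $\ell$, and the blocks into *superblocks* of $\ell$ blocks each. Only complete blocks and superblocks are used. Number the superblocks $0,\dots,N-1$.

*Layer 1.* For each block $X=\{u,\dots,u+\ell-1\}$ take the two neurons

$$G_X=\Big[\sum_{r<\ell}2^rz_{u+r}\ge1\Big],\qquad K_X=\Big[-\sum_{r<\ell}2^rz_{u+r}\ge1\Big].$$

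By (4), $\chi(X)=G_X-K_X$ and $|\chi(X)|=G_X+K_X$. There are at most $2n/\ell$ such neurons. Their weights and thresholds are at most $2^\ell$ in absolute value.

*Layer 2.* Let $\mathcal F$ consist of the intervals of superblocks

$$[\,xR^{e+1},\ xR^{e+1}+yR^e\,),\qquad 0\le e<L,\quad 1\le y<R,\quad x=0,1,2,\dots,$$

that are contained in $[0,N)$. For $M\le N$, the base-$R$ expansion of $M$ writes $[0,M)$ as a disjoint union of at most $L$ members of $\mathcal F$. Each superblock lies in at most $RL$ members, because $x$ is determined by $e$ and the superblock.

Let $I\in\mathcal F$, let $Y\subseteq I$ be a superblock with blocks $X_0,\dots,X_{\ell-1}$ in increasing order, and let $\rho\in\{+1,-1\}$. Take the neuron

$$T^\rho_{I,Y}=\Big[\rho\sum_{r<\ell}2^r(G_{X_r}-K_{X_r})-2^\ell\sum_{X}(G_X+K_X)\ge1\Big],$$

where $X$ runs over the blocks of $I$ above $Y$. The first sum has absolute value less than $2^\ell$. So this neuron fires exactly when $\chi(Y)=\rho$ and all $z_i$ in $I$ above $Y$ vanish. Consequently

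$$\chi(I)=\sum_{Y\subseteq I}\big(T^{+1}_{I,Y}-T^{-1}_{I,Y}\big). \tag{6}$$

There are at most $2RLN=O_\epsilon(n/\log n)$ such neurons, with weights at most $2^\ell$ in absolute value.

*Layer 3.* Divide the positions into $\lceil n/(d-3)\rceil$ groups of at most $d-3$ consecutive positions. Let $j$ be the top position of a group. The interval $\{0,\dots,j\}$ splits into at most $L$ members of $\mathcal F$, followed by fewer than $\ell$ blocks and fewer than $\ell$ single positions. Call these pieces $I_0,\dots,I_{k-1}$. By (4) and (5),

$$c_j=\Big[\sum_{r<k}2^r\chi(I_r)\ge1\Big].$$

Each $\chi(I_r)$ is the sum (6), or a difference $G_X-K_X$, or $a_i+b_i-1$. Thus $c_j$ is a single neuron. Different pieces use different arguments, so its weights and threshold are bounded by

$$2^k\le2^{L+2\ell}\le2n^{3\epsilon/8}.$$

*Layers 4 to $d$.* Compute the sum bits of each group by (3). This takes $n$ neurons and at most $d-3$ more layers, with weights and thresholds at most $2^{d-3}$ in absolute value.

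For large $n$, all the weight bounds are below $n^\epsilon$. Adding the neuron counts proves the theorem. ∎

## 4 On optimality of A2, A3 and A4

The induction proposed in [1] for the optimality of A3 rests on Conjecture 1 of that paper. It asserts that a non-threshold function $g(x_1,\dots,x_n)$ cannot be a threshold function of $x_1,\dots,x_{n+1}$ and one threshold function $f$ having a prime implicant that involves $x_{n+1}$.

That assertion is false. The function $g=x_1x_2\vee x_3x_4$ is not a threshold function, since its true points $1100,0011$ have the same vector sum as its false points $1010,0101$. However,

$$f=[4x_1+3x_2+x_3+x_4+x_5\ge7]=x_1x_2\vee x_1x_3x_4x_5$$

satisfies $g=[2f+x_3+x_4\ge2]$. A different approach is therefore needed.

### 4.1 inputs fed to all layers

The classical way to show that a function is not a threshold function is to find sets of true and false points with the same average (see [7]). We apply this test to a linear combination of several sum neurons, chosen so that all auxiliary neurons cancel. The following property of addition makes this possible.

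**Lemma 1** *For $\sigma\in\{0,1\}^n$, let $\Omega_\sigma$ be the set of inputs with $(s_0,\dots,s_{n-1})=\sigma$. Every input bit has average $1/2$ on $\Omega_\sigma$.*

**Proof**

The set $\Omega_\sigma$ is defined by $A+B\equiv\sum_i\sigma_i2^i\pmod{2^n}$. Each value of $A$ occurs in it exactly once, and so does each value of $B$. ∎

Now consider an adder with $m$ auxiliary neurons, and let $h\in\mathbb R^m$ be the vector of their outputs. Here $h$ may be any function of the input. Write the sum neurons as $s_j=[F_j\ge0]$, with

$$F_j=\Lambda_j(a,b)+w_j\cdot h+\sum_{i<n}v_{ji}s_i. \tag{7}$$

In this expression $\Lambda_j$ is affine in the input bits, $w_j\in\mathbb R^m$, and absent wires have weight zero.

**Lemma 2** *Let $J\subseteq\{0,\dots,n-1\}$ be such that $v_{ji}=0$ for all $i,j\in J$. Then the vectors $w_j$, $j\in J$, are linearly independent.*

**Proof**

Suppose that $\sum_{j\in J}\lambda_jw_j=0$ with $\lambda\ne0$. Changing the sign of $\lambda$ if necessary, assume that some $\lambda_j$ is positive. By (7),

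$$F\overset{\text{def}}{=}\sum_{j\in J}\lambda_jF_j=\Lambda(a,b)+\sum_{i\notin J}v_is_i \tag{8}$$

for some affine function $\Lambda$ and reals $v_i$. Define $\sigma,\tau\in\{0,1\}^n$ by $\sigma_j=[\lambda_j>0]$ and $\tau_j=[\lambda_j<0]$ for $j\in J$, and by $\sigma_i=\tau_i=0$ for $i\notin J$.

Case (i): the input lies in $\Omega_\sigma$. Then $F_j\ge0$ when $\lambda_j>0$, and $F_j<0$ when $\lambda_j<0$. Hence $F\ge0$.

Case (ii): the input lies in $\Omega_\tau$. Then $F_j<0$ when $\lambda_j>0$, and $F_j\ge0$ when $\lambda_j<0$. Since some $\lambda_j$ is positive, $F<0$.

On both sets the last sum in (8) vanishes. By Lemma 1, $F$ has the same average $\Lambda(\frac12,\dots,\frac12)$ on both. This contradicts the two cases. ∎

**Theorem 3** *For $n\ge1$ and $d\ge2$, every adder of depth at most $d$ has at least $\lceil n/(d-1)\rceil$ auxiliary neurons. Hence the minimum size is exactly*

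$$n+\Big\lceil\frac{n}{d-1}\Big\rceil .$$

*The lower bound holds even if the auxiliary neurons compute arbitrary real functions of their arguments, provided that the sum neurons are threshold neurons.*

**Proof**

Lemma 2 with $J=\{j\}$ gives $w_j\ne0$. So every sum neuron reads another neuron and lies in one of the layers $2,\dots,d$. One of these layers contains at least $\lceil n/(d-1)\rceil$ sum neurons.

No wire joins two neurons of the same layer. By Lemma 2, the vectors $w_j$ of these sum neurons are linearly independent in $\mathbb R^m$. Therefore $m\ge\lceil n/(d-1)\rceil$. Theorem 1 gives the matching upper bound. ∎

Taking $d=2$, we conclude that **A3 is optimal for every $n$**, even against networks with sigmoidal or other hidden neurons. At the other extreme, size $n+1$ is attainable exactly when depth $n+1$ is allowed.

### 4.2 inputs fed to the first layer only

Suppose now that only first-layer neurons read the inputs. Changing one input bit changes the sum, so the hyperplanes of the first layer must slice every edge of the $2n$-dimensional cube. This observation does not at present improve on the counting bound $n+1$. The best slicing lower bound we know of is $\Omega(n/\log n)$, due to Wang and Zhang (see [8, §1.1]). Nor can it give $2n$ in general, since eight hyperplanes slice the ten-dimensional cube [9].

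We use instead that the first layer must determine either operand once the other is known. Adding the two resulting entropy inequalities is the method of Holzman and Körner [10] for cancellative pairs of set families. Their problem corresponds to AND gates, and was recently solved by Fang and Huang [11]. What we need is an entropy inequality valid for every threshold neuron.

Entropies $H$ are measured with natural logarithms. Let $\eta(p)=-p\ln p-(1-p)\ln(1-p)$, with $\eta(0)=\eta(1)=0$. This function is concave and $\int_0^1\eta=1/2$.

**Lemma 3** *Let $A$ and $B$ be independent and uniform on a set of size $Q$. Let $\alpha,\beta$ be real functions on this set, and let $f=[\alpha(A)\ge\beta(B)]$. Then*

$$H(f\mid A)+H(f\mid B)\le1 .$$

**Proof**

Define a continuous symmetric function on $[0,1]^2$ by

$$\Phi(x,y)=2\int_0^{\min(x,y)}\eta(t)\,dt+|x-y|\,\eta\big(\min(x,y)\big).$$

We compare $\partial\Phi/\partial x$ with $\eta(y)$.

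Case (i): $x>y$. Here $\partial\Phi/\partial x=\eta(y)$.

Case (ii): $0<x<y$. Here $\partial\Phi/\partial x=\eta(x)+(y-x)\eta'(x)$, which is at least $\eta(y)$ by concavity.

By continuity and symmetry, whenever the arguments lie in $[0,1]$,

$$\Phi\big(x+\tfrac1Q,y\big)-\Phi(x,y)\ge\frac{\eta(y)}Q,\qquad \Phi\big(x,y+\tfrac1Q\big)-\Phi(x,y)\ge\frac{\eta(x)}Q. \tag{9}$$

List the $2Q$ values $\alpha(A)$ and $\beta(B)$ in increasing order, with repetitions, putting values of $\beta$ first in case of a tie. Read the list and walk from $(0,0)$ to $(1,1)$. Move right by $1/Q$ for each value of $\alpha$, and up by $1/Q$ for each value of $\beta$.

At the step belonging to $A$, the height $y$ is the fraction of $B$ with $\beta(B)\le\alpha(A)$. That is, $y=\Pr[f=1\mid A]$. At the step belonging to $B$, the abscissa $x$ is the fraction of $A$ with $\alpha(A)<\beta(B)$. That is, $x=\Pr[f=0\mid B]$. Summing (9) along the walk gives

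$$H(f\mid A)+H(f\mid B)\le\Phi(1,1)-\Phi(0,0)=1.\qquad∎$$

**Theorem 4** *Suppose that the outputs of $m$ threshold neurons on the input bits determine $A+B \bmod 2^n$. Then*

$$m\ge(2\ln2)\,n .$$

*In particular, this bounds the first layer of every adder whose inputs are fed to that layer only, whatever the later layers compute.*

**Proof**

Let $A$ and $B$ be independent uniform $n$-bit numbers, and let $h=(h_1,\dots,h_m)$ be the outputs of the neurons. Given $A$, the vector $h$ is a function of $B$. It also determines $B$, because it determines $A+B \bmod 2^n$. Hence $H(h\mid A)=n\ln2$, and likewise $H(h\mid B)=n\ln2$.

Moving the threshold and the terms in the bits of $B$ to the right side puts each $h_k$ in the form $[\alpha(A)\ge\beta(B)]$. By subadditivity of entropy and Lemma 3,

$$2n\ln2=H(h\mid A)+H(h\mid B)\le\sum_{k=1}^m\big(H(h_k\mid A)+H(h_k\mid B)\big)\le m.\qquad∎$$

Thus, in depth two, forbidding wires from the inputs to the second layer costs more than $0.386n$ additional neurons. The full conjectured cost holds under a restriction that both A1 and A2 satisfy.

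**Proposition 1** *Consider a two-layer adder whose inputs are fed to the first layer only. Suppose that for each $j<n$, the neurons read by $s_j$ give weight zero to all positions above $j$. Then the first layer has at least $2n$ neurons.*

**Proof**

Fix $j$, and set all bits outside position $j$ to zero, so that $s_j=a_j\oplus b_j$. Suppose that at most one neuron read by $s_j$ has a nonzero weight at position $j$. Then $s_j$ is constant, or equals that neuron or its complement. In each case it is a threshold function of $a_j,b_j$, which is impossible.

So there are at least two first-layer neurons whose highest position of nonzero weight is exactly $j$. These neurons are distinct for distinct $j$. ∎

## 5 Conclusions

With unrestricted connections and weights, the threshold network size of $n$-bit addition is exactly $n+\lceil n/(d-1)\rceil$ at every depth $d\ge2$. This settles the conjecture of [1] on A3. At fixed depth, the exponential weights can be reduced to $n^\epsilon$ with two extra layers and $O(n/\log n)$ extra neurons.

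The conjecture on A2 is not settled. The least width of the first layer in that model now lies between $(2\ln2)n$ and $2n$. Lemma 3 cannot be improved, since its left side tends to $1$ for $f=[A\ge B]$ as $Q$ grows. However, the proof of Theorem 4 makes no use of the fact that the second layer consists of threshold neurons, and this may be the way to close the gap. It also remains to decide whether both extra layers in Theorem 2 are necessary.
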